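\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\D{\mathcal{D}}
\def\R{\mathbb{R}}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}
\def\vd{\mathbf{d}}
\def\ve{\mathbf{e}}
\def\vf{\mathbf{f}}
\def\vg{\mathbf{g}}
\def\vp{\mathbf{p}}
\def\vq{\mathbf{q}}
\def\vr{\mathbf{r}}
\def\vt{\mathbf{t}}
\def\vu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\vx{\mathbf{x}}
\def\vy{\mathbf{y}}
\def\vz{\mathbf{z}}
\def\vT{\mathbf{T}}
\def\op{\hat{\mathbf{P}}}
\def\as{\alpha_\star}
\def\eps{\epsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\Tr}{Trace}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Sharp Analysis of Self Projected Matching Pursuit\\ on Ill Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self Projected Matching Pursuit computes orthogonal projections by running Matching Pursuit on the $k$ atoms selected so far. Its worst-case behavior is determined here with no assumption on conditioning. For a signal whose coefficients have unit $l_1$-norm, the error after $j$ iterations on $k$ atoms is at most $e^{4k}/\sqrt j$, and a factor exponential in $k$ is unavoidable. Indeed, $O(\log j)$ atoms suffice to come arbitrarily close to the exponent $0.182\ldots$ of Matching Pursuit in infinite dimension, for which the known examples use $j$ atoms. It is also proved that, if the projections are stopped at tolerance $\eps$, the rate of Orthogonal Matching Pursuit is guaranteed for about $\log(1/\eps)$ selections and no longer. One additional test restores that rate at polynomial cost.
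\end{abstract}

\section{Introduction}

A sparse representation describes a signal by a few elements, called atoms, of a large set called a dictionary. Greedy strategies build the representation one atom at a time. Matching Pursuit (MP) \cite{Jon87,MZ93} subtracts from the residual its projection onto the best matching atom. Orthogonal Matching Pursuit (OMP) \cite{PRK93} subtracts the projection onto the span of all the atoms chosen so far. For signals in the absolutely convex hull of the dictionary the error of OMP decays with the optimal exponent $1/2$ \cite{DT96}, whereas the exponent of MP is $\as=0.182\ldots$. The upper bound for MP is due to Sil'nichenko \cite{Sil04}. After the constructions in \cite{LT03,Liv09}, its exponent was shown to be sharp by Klusowski and Siegel \cite{KS23}.

Self Projected Matching Pursuit (SPMP) \cite{RNB13} aims at the approximation of OMP with the memory of MP. It calculates each projection by applying MP to the selected atoms. Rebollo-Neira, Rozlo\v zn\'ik and Sasmal \cite{RRS16} proved that $j$ iterations on $k$ atoms reduce the squared projection error by the factor $(1-\lambda/k)^j$, where $\lambda$ is the smallest eigenvalue of the Gram matrix. They concluded that the method suits well posed problems. However, the user has no control over $\lambda$, because the system to be solved is chosen by the algorithm itself. This leaves two questions. How fast is the self projection if nothing is known about $\lambda$? Does SPMP then retain the advantage of OMP over MP?

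The first question is also a basic one about greedy coordinate descent, since MP on a fixed set of atoms is the Gauss--Southwell method for least squares. The usual rates for that method involve a strong convexity constant \cite{NSL15} or the diameter of a level set \cite{KKS19}, and both degenerate with $\lambda$. The bound with exponent $\as$ does not. But the examples in \cite{LT03,Liv09,KS23} spend a new atom and a new dimension on each iteration, so they do not tell what happens for $j\gg k$, when the same atoms are used over and over. This paper contributes the following answers.

\begin{itemize}
\item In dimension $k$ the MP error is at most $e^{4k}/\sqrt j$, for every dictionary and every signal in its absolutely convex hull (Theorem~\ref{upper}).
\item The exponential factor is necessary, and for every $\alpha>\as$ the error can stay above a constant times $j^{-\alpha}$ with only $O(\log j)$ atoms (Theorem~\ref{lower}). Thus the worst-case exponent changes from $1/2$ to $\as$ when $k$ is of order $\log j$. This is the main result.
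\item With projection tolerance $\eps$, the worst-case error of SPMP after $k\le1/\eps$ selections is of order $\min\{k,\log(1/\eps)\}^{-1/2}$ (Theorems~\ref{follow} and \ref{stall}). A modified stopping test gives the order $k^{-1/2}$ for all $k$, with polynomially many iterations (Theorem~\ref{safe}).
\end{itemize}

Sec.~\ref{self} fixes the notation and establishes the rate of the self projections. Sec.~\ref{tol} deals with the complete algorithm and its stopping test. Sec.~\ref{con} draws the conclusions.

\section{Self Projections on Ill Posed Systems}
\label{self}

Vectors and matrices are written in boldface, $\la\cdot,\cdot\ra$ and $\|\cdot\|$ are the real Euclidean inner product and norm, and logarithms are natural. Arithmetic is exact. A dictionary $\D$ is a finite set of unit vectors. For $\vg$ in its span we set
$$\|\vg\|_\D=\min\Big\{\sum_{\vd\in\D}|x(\vd)|\;:\;\vg=\sum_{\vd\in\D}x(\vd)\,\vd\Big\},$$
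so that $\|\vg\|\le\|\vg\|_\D$ and, for every $\vr$,
\begin{equation}\label{dual}
|\la\vg,\vr\ra|\le\|\vg\|_\D\,\max_{\vd\in\D}|\la\vd,\vr\ra|.
\end{equation}
An \emph{update} with the atom $\vd$ replaces the residual $\vr$ by $\vr-\la\vd,\vr\ra\vd$. Its \emph{size} is $c=|\la\vd,\vr\ra|$, and it lowers $\|\vr\|^2$ by $c^2$. Starting from $\vr^0=\vf$, MP always makes an update of the largest size. This gives residuals $\vr^j$ and approximations $\vf^j=\vf-\vr^j$. All the results below hold however ties are broken.

Given a tolerance $\eps>0$, SPMP starts from $\vr=\vf$ and repeats two steps.
\begin{itemize}
\item[i)] \emph{Selection.} Make one MP update with the whole dictionary, and mark the atom used as selected.
\item[ii)] \emph{Self projection.} Make MP updates with the selected atoms only, until all of them satisfy $|\la\vd,\vr\ra|<\eps$.
\end{itemize}
Step ii) acts only on the component of the residual in the span of the selected atoms, and on that component it is MP. Accordingly, the object of this section is
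$$E_k(j)=\sup\big\{\|\vr^j\|\;:\;\dim\operatorname{span}\D\le k,\ \|\vf\|_\D\le1\big\}.$$
The following observation is standard \cite{DT96}.

\begin{lemma}\label{rec}
If a sequence of updates contains $n$ updates of size $c\ge\|\vr\|^2/b$, where $\vr$ is the residual being updated, then the final residual has norm at most $b/\sqrt n$.
\end{lemma}
\begin{proof}
We may assume that the final residual is not zero. With $a=\|\vr\|^2$ we have $1/(a-c^2)\ge1/a+c^2/a^2$. Hence each of the $n$ updates raises $1/a$ by at least $1/b^2$, and no update lowers it.
\end{proof}

\subsection{Convergence rate without a condition number}

\begin{theorem}\label{upper}
Let $\D$ span a space of dimension $k$ containing $\vf$, and let $c_j$ be the size of the MP update applied to $\vr^j$. Then
$$\sum_{j\ge0}c_j\le(e^{4k}-1)\|\vf\|_\D
\qquad\text{and}\qquad
\|\vr^j\|\le\frac{e^{4k}}{\sqrt j}\,\|\vf\|_\D,\quad j\ge1.$$
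\end{theorem}
\begin{proof}
As in \cite{DT96}, put $b_0=\|\vf\|_\D$ and $b_{j+1}=b_j+c_j$. Then $\|\vr^i\|_\D\le b_i$, and \eqref{dual} gives
\begin{equation}\label{cross}
|\la\vr^i,\vr^j\ra|\le b_ic_j\le b_jc_j,\qquad i\le j.
\end{equation}
Fix $n$ such that $\vr^0,\dots,\vr^{n-1}$ are not zero, and define
$$\mu_j=\frac{c_j}{b_j},\qquad \vu_j=\frac{\vr^j}{\|\vr^j\|},\qquad
\vT=\sum_{j<n}\mu_j\vu_j\vu_j^\top.$$
For $i\le j$, using \eqref{cross} and $c_j^2=\|\vr^j\|^2-\|\vr^{j+1}\|^2$,
$$\mu_j\la\vu_i,\vu_j\ra^2\le\mu_j|\la\vu_i,\vu_j\ra|
\le\frac{c_j^2}{\|\vr^i\|\,\|\vr^j\|}
\le2\,\frac{\|\vr^j\|-\|\vr^{j+1}\|}{\|\vr^i\|}.$$
The sum of the right hand side over $j\ge i$ is at most $2$. Therefore
$$\Tr(\vT^2)\le2\sum_{i<n}\mu_i\sum_{i\le j<n}\mu_j\la\vu_i,\vu_j\ra^2\le4\Tr(\vT).$$
A symmetric matrix of rank at most $k$ satisfies $\Tr(\vT)^2\le k\Tr(\vT^2)$, by the Cauchy--Schwarz inequality for its eigenvalues (see \cite{Alo09} for other uses of this fact). Hence $\sum_{j<n}\mu_j=\Tr(\vT)\le4k$, and
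$$b_n=b_0\prod_{j<n}(1+\mu_j)\le e^{4k}b_0.$$
This proves the first claim. By \eqref{cross} we then have $c_j\ge\|\vr^j\|^2/(e^{4k}b_0)$, and Lemma~\ref{rec} proves the second.
\end{proof}

\subsection{The critical exponent}

For $0<\beta<1/2$ let
$$F(\beta)=\Big(\frac{\beta}{1-\beta}\Big)^{\beta}\frac{(1-\beta)^2}{1-2\beta}.$$
The function $\log F$ is strictly convex and tends to $0$ as $\beta\to0$. Since $F(0.315)<1<F(0.32)$, the equation $F(\beta)=1$ has exactly one root. We write it as $1/2-\as$, so that $0.18<\as<0.185$. By Sil'nichenko's theorem \cite{Sil04}, in the form given in \cite{KS23}, for each $\alpha<\as$ there is a constant $C_\alpha$ with
\begin{equation}\label{sil}
E_k(j)\le C_\alpha\,j^{-\alpha}\qquad\text{for all }k,j\ge1.
\end{equation}
The function in the next lemma will prescribe the angles between the residuals of a slow run. Its variable is the logarithm of the ratio of two iteration numbers.

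\begin{lemma}\label{profile}
For every $\alpha\in(\as,1/5)$ there are $\kappa<1$ and a smooth, even, positive definite function $\phi$ on $\R$, with $\phi(0)=1$, such that for all $x\in\R$
\begin{equation}\label{phi}
|\alpha\phi(x)+\phi'(x)|\le2\alpha\kappa\,e^{-x/2},
\qquad
|\phi(x)|\le\tfrac43\kappa\,e^{-|x|/2}.
\end{equation}
\end{lemma}
\begin{proof}
Write $a=\as$, $\beta=1/2-a$, $\Gamma=2a/\beta$ and $x_0=\log\frac{1-\beta}{\beta}=\log(1+\Gamma)$. Define
$$\phi_\star(x)=\begin{cases}(1+\Gamma)e^{a|x|}-\Gamma e^{|x|/2},&|x|\le x_0,\\[2pt]
\Gamma e^{-|x|/2},&|x|>x_0.\end{cases}$$
For $x>0$ the difference of the two expressions is $e^{ax}$ times $1+\Gamma-\Gamma(e^{\beta x}+e^{-(1-\beta)x})$. The derivative of this last function vanishes at $x_0$. So does its value, because $F(\beta)=1$. Thus $\phi_\star$ is continuously differentiable except at $0$, where $\phi_\star'(0\pm)=\mp a$. Direct calculation gives
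$$\frac{e^{x/2}}{2a}\big(a\phi_\star+\phi_\star'\big)(x)=
\begin{cases}e^{x+x_0},&x<-x_0,\\ 1,&-x_0<x<0,\\
(1+\Gamma)(e^{(1-\beta)x}-e^x),&0<x<x_0,\\ -1,&x>x_0.\end{cases}$$
The third expression decreases from $0$ and, by continuity, ends at $-1$. Hence $|a\phi_\star+\phi_\star'|\le2ae^{-x/2}$. Integrating $(e^{ax}\phi_\star)'$ from $|x|$ to infinity yields $|\phi_\star(x)|\le\Gamma e^{-|x|/2}$. Since $\Gamma<2$,
\begin{equation}\label{slack}
|\alpha\phi_\star+\phi_\star'|\le\big(2a+\Gamma(\alpha-a)\big)e^{-x/2}=2\alpha\kappa_0e^{-x/2}
\quad\text{with }\kappa_0<1.
\end{equation}
As a distribution, $\phi_\star/4-\phi_\star''$ is the sum of a mass $2a$ at the origin and the function $(1-\beta)^2e^{a|x|}$ restricted to $|x|<x_0$. The Fourier transform of $\phi_\star$ therefore satisfies
$$\big(\tfrac14+\xi^2\big)\hat\phi_\star(\xi)=2a+2(1-\beta)^2\int_0^{x_0}e^{ax}\cos(\xi x)\,dx.$$
Split $e^{ax}=1+(e^{ax}-1)$. From $(\sin t)/t\ge-1/\pi$, the convexity of $e^{ax}$, and $x_0<0.8$, the integral is at least $-x_0/\pi-x_0(e^{ax_0}-1)/2>-0.32$. As $(1-\beta)^2<0.47$ and $a>0.18$, we obtain $\hat\phi_\star>0$.

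Finally, let $\chi$ be a smooth even probability density supported in $[-\eta,\eta]$ with $\hat\chi\ge0$, for instance the autocorrelation of a narrow bump. The function $\phi=(\phi_\star*\chi)/(\phi_\star*\chi)(0)$ is smooth, even and positive definite. By \eqref{slack} it satisfies the first inequality in \eqref{phi} with $\kappa=\kappa_0e^{\eta/2}/(\phi_\star*\chi)(0)$, which is below $1$ for small $\eta$. The second inequality follows by integrating $(e^{\alpha x}\phi)'$ from $|x|$ to infinity, because $2\alpha/(1/2-\alpha)<4/3$.
\end{proof}

\subsection{Slow convergence with few atoms}

As in \cite{LT03,Liv09,KS23}, we plan a self similar sequence of residuals, verify that MP follows it, and add atoms whose only role is to make the signal sparse. The difference is that here two nearly opposite atoms do the work of arbitrarily many iterations. Two further atoms, each used once, pass the residual exactly to the next pair. These stages grow geometrically in length, so that $j$ iterations need only $O(\log j)$ atoms.

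\begin{theorem}\label{lower}
For every $\alpha\in(\as,1/5)$ there are $\gamma,h>0$ with the following property. For all $k\ge4$ and $j\ge1$ there exist $k$ linearly independent atoms in $\R^k$, and a signal $\vf$ which is the average of two of them, such that the MP residual satisfies
$$\|\vr^j\|\ge\frac{\gamma}{\sqrt j}\,\min\{j,\,e^{hk/4}\}^{1/2-\alpha}.$$
In particular, $\|\vr^j\|\ge\gamma j^{-\alpha}$ as soon as $k\ge(4/h)\log j$.
\end{theorem}
\begin{proof}
Take $\phi$ and $\kappa$ from Lemma~\ref{profile}. We choose a small $h>0$ and then a large integer $n$, both depending only on $\alpha$. Set
\begin{equation}\label{Mw}
M=\min\{\lfloor k/4\rfloor-1,\ \lfloor h^{-1}\log j\rfloor\},
\qquad \omega=\frac{h\,e^{Mh/2}}{\sqrt j}\le h.
\end{equation}
The constants in $O(h)$ depend only on $\alpha$. In particular they do not depend on $n$, $M$, $\omega$ or the indices.

\medskip\noindent\emph{Step 1: Directions.}
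Since $\phi$ is positive definite, there are unit vectors $\vu_0,\dots,\vu_M$ with $\la\vu_m,\vu_l\ra=\phi((m-l)h)$. Consecutive ones are linearly independent, because $\phi$ is the Fourier transform of a probability density and so $|\phi(h)|<1$. Let $\ve_{-1},\ve_0,\dots,\ve_M,\ve_0',\dots,\ve_M'$ be orthonormal and orthogonal to all the $\vu_m$. Define
$$\vv_m=\frac{\vu_m-e^{-\alpha h}\vu_{m+1}}{1-e^{-\alpha h}\phi(h)}\quad(m<M),
\qquad \vv_M=\vu_M+\omega\ve_M',\qquad \nu_m=\|\vv_m\|.$$
Note that $\la\vu_m,\vv_m\ra=1$. With $\psi=\alpha\phi+\phi'$ we have, for $l<M$,
$$\la\vu_m,\vv_l\ra=\int_0^he^{-\alpha\tau}\psi((m-l)h-\tau)\,d\tau\Big/\int_0^he^{-\alpha\tau}\psi(-\tau)\,d\tau.$$
The function $\psi$ is smooth and $\psi(0)=\alpha$. Thus \eqref{phi} gives
\begin{equation}\label{uv}
|\la\vu_m,\vv_l\ra|\le(2\kappa+O(h))\,e^{(l-m)h/2},
\qquad \la\vu_m,\vv_l\ra=1+O(h)\ \text{ if }|m-l|\le1.
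\end{equation}
Both estimates also hold for $l=M$, where the inner product is $\phi((m-M)h)$. Let
$$\nu^2=\frac{1-2e^{-\alpha h}\phi(h)+e^{-2\alpha h}}{(1-e^{-\alpha h}\phi(h))^2}\ge1,
\qquad q=1-(1-e^{-\alpha h}\phi(h))\,\nu^2.$$
Then $q<1$ and, by Taylor's formula, $q=1+O(h)$. For $m<M$ we have $\nu_m=\nu$ and
\begin{equation}\label{land}
\vu_m-(1-q)\,\vv_m/\nu^2=e^{-\alpha h}\vu_{m+1}.
\end{equation}

\medskip\noindent\emph{Step 2: Pairs of atoms.}
For $m\ge0$ let $n_m=2\lceil ne^{mh}\rceil$, and define $t_m>0$ by
$$\nu^2t_m^2=\tanh\frac{\log(1/q)}{2n_m}.$$
For $0\le m\le M$ put
$$\vd_m^\pm=\frac{t_m\vv_m\pm\ve_m}{\sqrt{1+\nu_m^2t_m^2}},
\qquad \theta_m=\frac{1-\nu_m^2t_m^2}{1+\nu_m^2t_m^2}.$$
Then $\theta_m^{n_m}=q$ for $m<M$. Given a scale $s_m>0$, to be fixed in Step 3, let
$$\vp_m=s_m\big(\vu_m-\vv_m/\nu_m^2\big),\qquad
\vx_m^\pm(X)=\vp_m+X\big(\vv_m/\nu_m^2\pm t_m\ve_m\big).$$
The vector $\vp_m$ is orthogonal to $\vv_m$ and $\ve_m$, so
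\begin{equation}\label{zig}
\la\vd_m^\pm,\vx_m^\pm(X)\ra=\frac{2Xt_m}{\sqrt{1+\nu_m^2t_m^2}},
\qquad \la\vd_m^\mp,\vx_m^\pm(X)\ra=0.
\end{equation}
It follows that the update with $\vd_m^\pm$ takes $\vx_m^\pm(X)$ to $\vx_m^\mp(\theta_mX)$.

\medskip\noindent\emph{Step 3: The planned run.}
Let $s_0=1$. Stage $m$ begins at
$$\vx_m=\vx_m^+(s_m)=s_m(\vu_m+t_m\ve_m)$$
and uses $\vd_m^+$ and $\vd_m^-$ alternately. If $m<M$ it does so $n_m$ times. As $n_m$ is even, by \eqref{land} it arrives at
$$\vx_m'=\vx_m^+(qs_m)=e^{-\alpha h}s_m\vu_{m+1}+qs_mt_m\ve_m.$$
For a parameter $t_m'>0$ define
$$s_m'=\frac{e^{-\alpha h}s_m}{1+t_m'^2},\qquad
\vx_m''=s_m'(\vu_{m+1}+t_m'\ve_m'),\qquad
s_{m+1}=\frac{s_m'}{1+t_{m+1}^2}.$$
These choices give $\la\vx_m',\vx_m''\ra=\|\vx_m''\|^2$ and $\la\vx_m'',\vx_{m+1}\ra=\|\vx_{m+1}\|^2$. Consequently the updates with the atoms
$$\va_m=\frac{\vx_m'-\vx_m''}{\|\vx_m'-\vx_m''\|},\qquad
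\vb_m=\frac{\vx_m''-\vx_{m+1}}{\|\vx_m''-\vx_{m+1}\|}$$
take $\vx_m'$ to $\vx_m''$ and then to $\vx_{m+1}$. They complete stage $m$. The last stage, $m=M$, alternates until for the first time $X<\omega s_M$. We call its final residual $\vx^\ast$.

For the moment we fix $t_m'$ so that $\va_m$ and $\vd_m^+$ tie at $\vx_m'$:
\begin{equation}\label{tie}
\la\va_m,\vx_m'\ra^2=q^2s_m^2t_m^2+e^{-2\alpha h}s_m^2\frac{t_m'^2}{1+t_m'^2}
=\frac{4q^2s_m^2t_m^2}{1+\nu^2t_m^2}.
\end{equation}
For fixed $h$ and $n\to\infty$ we have $t_me^{mh/2}/t_0\to1$ uniformly in $m$, and $\sum_{m\ge0}t_m^2\to0$. We can therefore take $n$ so large that $\nu t_0\le h$, that \eqref{tie} is solvable, and that
\begin{equation}\label{scales}
t_m\simeq t_0e^{-mh/2},\qquad t_m'\simeq\sqrt3\,t_m,\qquad s_m\simeq e^{-\alpha mh}.
\end{equation}
Here $\simeq$ means equality up to a factor $1+O(h)$. In the same sense, coefficient by coefficient,
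\begin{equation}\label{ab}
\va_m\simeq\tfrac32t_m\vu_{m+1}+\tfrac12\ve_m-\tfrac{\sqrt3}2\ve_m',\qquad
\vb_m\simeq\tfrac12t_m\vu_{m+1}+\tfrac{\sqrt3}2\ve_m'-\tfrac12\ve_{m+1}.
\end{equation}
The dictionary consists of the atoms $\vd_m^\pm$ for $m\le M$, the atoms $\va_m,\vb_m$ for $m<M$, and the normalizations $\vg^\pm$ of $\frac12t_0\vx_0\pm\ve_{-1}$. It has $4M+4\le k$ elements. The signal $\vf=(\vg^++\vg^-)/2$ equals $\vx_0$ times a factor larger than $t_0/4$. By homogeneity it is enough to follow MP from $\vx_0$.

\medskip\noindent\emph{Step 4: MP follows the plan.}
From \eqref{phi}, \eqref{uv}, \eqref{scales} and \eqref{ab}, every atom $\vd$ satisfies
\begin{equation}\label{slow}
|\la\vu_m,\vd\ra|\le(2\kappa+O(h))\,t_m,\qquad 0\le m\le M.
\end{equation}
For example, $|\la\vu_m,\va_l\ra|$ is at most $\frac32t_l\cdot\frac43\kappa e^{(l+1-m)h/2}\simeq2\kappa t_m$, up to a factor $1+O(h)$.

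Each residual that is updated in a stage $m<M$ has the form
\begin{equation}\label{state}
X\big(\lambda\vu_m+\lambda'\vu_{m+1}+t_m\vy\big),\qquad
\lambda,\lambda'\ge0,\quad\lambda+\lambda'\simeq1,
\end{equation}
where $X>0$ and $\vy=\pm\ve_m$ or $\vy\simeq\sqrt3\,\ve_m'$. Indeed, by \eqref{land}, for $qs_m\le X\le s_m$ the vector $\vp_m+X\vv_m/\nu^2$ lies on the segment from $s_m\vu_m$ to $e^{-\alpha h}s_m\vu_{m+1}$. In stage $M$ the coefficient of $\vu_M$ is $(X+\omega^2s_M)/(1+\omega^2)\simeq X$, because $X\ge\omega s_M$. So \eqref{state} holds there too, with $\lambda'=0$, apart from a multiple of $\ve_M'$. That term is seen only by $\vd_M^\pm$, whose inner products are given exactly by \eqref{zig}.

We measure inner products with such a residual in units of $Xt_m$. An atom other than $\vd_m^\pm,\va_m,\vb_m,\vb_{m-1}$ is orthogonal to $\vy$, with the exception that $\la\vg^\pm,\ve_0\ra=O(h)$. By \eqref{slow} its inner product has modulus at most $2\kappa+O(h)$. For the five remaining atoms, whenever they exist, \eqref{uv}, \eqref{zig} and \eqref{ab} give the following values up to $O(h)$:
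$$\begin{array}{c|ccccc}
\vy&\vd_m^+&\vd_m^-&\va_m&\vb_m&\vb_{m-1}\\ \hline
\ve_m&2&0&2&1/2&0\\
-\ve_m&0&2&1&1/2&1\\
\sqrt3\,\ve_m'&1&1&0&2&1/2
\end{array}$$
Since $\kappa<1$, for small $h$ the planned atom strictly wins every comparison, except possibly the one between $\vd_m^+$ and $\va_m$ in the first row, for $m<M$.

To settle it consider the affine function $\Delta(X)=\la\vd_m^+-\va_m,\vx_m^+(X)\ra$. By \eqref{tie}, $\Delta(qs_m)=0$. The value $\Delta(0)=-\la\va_m,\vp_m\ra$ is a negative multiple of $\la\vu_{m+1},\vp_m\ra$, and \eqref{land} gives
$$e^{-\alpha h}s_m\la\vu_{m+1},\vp_m\ra=\la\vp_m+qs_m\vv_m/\nu^2,\vp_m\ra=\|\vp_m\|^2.$$
This is positive, because $\vu_m$ and $\vu_{m+1}$ are independent. Hence $\Delta(0)<0$ and $\Delta$ is increasing. So $\vd_m^+$ wins strictly for $X>qs_m$, as planned.

The only ties left are those at the points $\vx_m'$. Now increase each $t_m'$ slightly, and define the scales and the atoms by the same formulas. The middle expression in \eqref{tie} increases with $t_m'$, so the ties are resolved in favor of $\va_m$. The finitely many strict inequalities persist, and so do \eqref{scales} and \eqref{slow}. MP is thus forced to follow the plan from $\vx_0$ to $\vx^\ast$, with a unique best atom at each iteration.

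\medskip\noindent\emph{Step 5: The error that remains.}
Let $\vz=\vp_M/\|\vp_M\|=(\omega\vu_M-\ve_M')/\sqrt{1+\omega^2}$. Since $\|\vp_M\|=\omega s_M/\sqrt{1+\omega^2}$,
\begin{equation}\label{cert}
\|\vx^\ast\|<2\omega s_M,\qquad
\la\vz,\vx^\ast\ra>\tfrac34\omega s_M,\qquad
|\la\vz,\vd\ra|<2\omega t_M\ \text{ for every atom }\vd.
\end{equation}
In the last inequality the left hand side is zero for $\vd_M^\pm$. The other atoms are orthogonal to $\ve_M'$, and \eqref{slow} applies to them.

The sizes of the $j$ updates which follow $\vx^\ast$ add up to at most $\sqrt j\,\|\vx^\ast\|$. These updates change the inner product with $\vz$ by at most
$$4\omega t_M\sqrt j\cdot\omega s_M=4ht_Me^{Mh/2}\cdot\omega s_M\le\tfrac14\omega s_M.$$
After them the residual still has norm at least $\omega s_M/2$. The norms decrease, so the same is true after the first $j$ iterations of the whole run. Returning to the signal $\vf$,
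$$\|\vr^j\|\ge\frac{t_0}{8}\,\omega s_M\ge\frac{t_0h}{16}\,\frac{e^{(1/2-\alpha)Mh}}{\sqrt j}.$$
By \eqref{Mw}, $e^{Mh}\ge e^{-2h}\min\{j,e^{hk/4}\}$, which gives the stated bound.

\medskip\noindent\emph{Step 6: Linear independence.}
Replace each atom $\vd$ by $\sqrt{1-\iota^2}\,\vd+\iota\,\ve_{\vd}$, where the $\ve_{\vd}$ are new orthonormal directions, and let $\vf$ be the average of the new $\vg^\pm$. The atoms become independent. Only finitely many strict inequalities were used in Step 4 and in \eqref{cert}. Hence for small $\iota>0$ the same choices are made, and Step 5 applies to the perturbed $\vx^\ast$. Complete the set to $k$ atoms with further orthonormal directions, and identify their span with $\R^k$.
\end{proof}

\subsection{On the growth of the coefficients}

Let $G_k$ be the supremum of $\|\vf^j\|_\D/\|\vf\|_\D$ over all MP runs in dimension at most $k$. For independent atoms this compares the $l_1$-norm of an iterate with that of the exact solution. It is an analogue of the growth factor of Gaussian elimination \cite{Wil61}.

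\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] There is an absolute constant $c>0$ such that, for all large $k$, both $G_k$ and $\sup_j\sqrt j\,E_k(j)$ lie between $e^{ck}$ and $e^{4k}$.
\item[(b)] Let $j\to\infty$ and $k=k(j)\ge4$. If $k/\log j\to0$ then $E_k(j)=j^{-1/2+o(1)}$. If $k/\log j\to\infty$ then $E_k(j)=j^{-\as+o(1)}$.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds come from Theorem~\ref{upper} and \eqref{sil}, and the lower bounds for $E_k(j)$ from Theorem~\ref{lower}. Since $\|\vr^j\|_\D\le(1+G_k)\|\vf\|_\D$, inequality \eqref{dual} and Lemma~\ref{rec} give $\sqrt j\,E_k(j)\le1+G_k$. This yields the lower bound for $G_k$.
\end{proof}

\noindent{\bf Remark 1:} In terms of the standard linear rates the Gauss--Southwell rule is at least as good as random selection \cite{NSL15}, although the gain may be only a constant \cite{SRJ17}. On ill posed systems the comparison is reversed. Let $\vx$ be the coefficient vector of the residual with respect to $k$ independent atoms. An update with $\vd$ changes $\|\vx\|^2+\|\vr\|^2$ by $-2x(\vd)\la\vd,\vr\ra$. For a uniformly random atom the mean change is $-2\|\vr\|^2/k$. Thus, for $\|\vf\|_\D\le1$, the expected squared error after $j$ random updates is at most $k/j$, a known type of bound \cite{Nes12}. Now take $\alpha=0.185$ in Theorem~\ref{lower}. For small $\delta$ it gives a system with $O(\log(1/\delta))$ unknowns on which random selection reaches the root mean square error $\delta$ in $O(\delta^{-2}\log(1/\delta))$ iterations, while greedy selection needs more than $\delta^{-5.4}$.

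\medskip
\noindent{\bf Remark 2:} The slow runs do occur within SPMP. Take $\D$ and $\vf$ from the proof of Theorem~\ref{lower} and a new unit direction $\ve$. Add the atom $\vd'=\sqrt{1-\iota^2}\,\ve-\iota\vf/\|\vf\|$ and apply SPMP to the signal $\Lambda\sum_{\vd\in\D}\vd+\iota^{-1}\|\vf\|\ve$. Choose $\iota$ small, then $\Lambda$ large, then $\eps$ small. While atoms of $\D$ are missing from the selection, independence implies that one of them offers an update of size at least a constant times $\Lambda$. The size offered by $\vd'$ is at most $\iota^{-1}+\iota k\Lambda$. So $\vd'$ is selected last, and it leaves the residual $\vf+O(\iota)$. The self projection which follows is a small perturbation of the slow run, and the argument of Step 6 applies to it.

\section{The Tolerance of the Self Projections}
\label{tol}

In this section $\vr^k$ denotes the SPMP residual after the $k$-th selection and its self projection. For $\|\vf\|_\D\le1$, OMP guarantees the error $k^{-1/2}$ and MP the error $k^{-1/6}$ \cite{DT96}. One could expect SPMP with a small tolerance to lie between the two. We show that it keeps the rate of OMP for a logarithmic number of selections, and can afterwards fall far behind MP.

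\subsection{Range of validity of the OMP rate}

The next proof uses the distances from each atom to the span of its predecessors, as in the analysis of exact OMP by Siegel and Xu \cite{SX22}.

\begin{theorem}\label{follow}
If $\|\vf\|_\D\le1$ and $1\le k\le\log(1/\eps)$, then $\|\vr^k\|^2<8/k$.
\end{theorem}
\begin{proof}
Suppose that $\|\vr^k\|^2\ge8/k$, so that $k\ge8$. Let $\op_m$ be the orthogonal projector onto the span of the first $m$ selected atoms, and let $h_m$ be the distance from the $m$-th atom to the span of the earlier ones. Put $A_m=\|\vf-\op_m\vf\|^2$ and $\pi_m=\|\op_m\vr^m\|$. Then $\|\vr^m\|^2=A_m+\pi_m^2$.

We prove by induction on $m\le k$ that the first $m$ atoms are independent and that $\pi_m\le1/k$, which implies $A_m\ge7/k$. This is clear for $m=0$. Assume it up to some $m<k$. By \eqref{dual} the next atom $\vd$ satisfies $|\la\vd,\vr^m\ra|\ge\la\vf,\vr^m\ra\ge A_m-\pi_m$. Hence
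$$|\la\vd,\vf-\op_m\vf\ra|\ge A_m-2\pi_m\ge A_m/2.$$
It follows that $h_{m+1}>0$ and
\begin{equation}\label{pivot}
A_m-A_{m+1}=\frac{\la\vd,\vf-\op_m\vf\ra^2}{h_{m+1}^2}\ge\frac{A_m^2}{4h_{m+1}^2}.
\end{equation}
In particular $h_{m+1}^{-2}\le4/A_m$. For the earlier indices \eqref{pivot} gives $h_i^{-2}\le4(1/A_i-1/A_{i-1})$, so that
\begin{equation}\label{sum}
\sum_{i\le m}h_i^{-2}\le4/A_m\le4k/7.
\end{equation}
Thus $\sum_{i\le m+1}h_i^{-2}\le2k$. Using $\log x\le x/2$, the Gram matrix of the first $m+1$ atoms has determinant $\prod_ih_i^2\ge e^{-k}$. Its trace is $m+1$, so the product of its $m$ largest eigenvalues is less than $e$. Its smallest eigenvalue is therefore at least $e^{-k-1}$. The stopping test now gives
$$\pi_{m+1}^2\le k\eps^2e^{k+1}\le ke^{1-k}\le k^{-2},$$
since $k\ge8$. This completes the induction. But all $h_i\le1$, which contradicts \eqref{sum} for $m=k$.
\end{proof}

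\subsection{Stagnation}

It is known that the coefficients produced by OMP can be arbitrarily large \cite{SX22}. In the example below they become exponentially large while the error is still of order $k^{-1/2}$. A later projection should undo them, but the inner products which would drive it fall below the tolerance. The constants have not been optimized.

\begin{theorem}\label{stall}
There is $c>0$ such that, for every sufficiently small $\eps$, there exist a dictionary and a combination $\vf$ of two atoms, with $\|\vf\|_\D\le1$, having the following properties. OMP recovers $\vf$ exactly in $O(\log(1/\eps))$ steps. The error of SPMP with tolerance $\eps$ stays above $c/\sqrt{\log(1/\eps)}$ until more than $c\,\eps^{-2}/\log(1/\eps)$ distinct atoms have been selected.
\end{theorem}
\begin{proof}
Let $A=2000$. For an integer $L\ge1$ put
$$K=A^2L,\qquad\rho=\frac1{32K},\qquad\sigma=(2/3)^{L-1},\qquad R=\rho\sqrt L.$$
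Take the largest $L$ with $\eps\le\rho\sigma/(8A)$. Then $\eps>\rho\sigma/(24A)$. For small $\eps$, both $L$ and $R^{-2}$ are of order $\log(1/\eps)$, and $K\le1/\sigma$. Let $n=\lfloor R^2/(20\eps^2)\rfloor$, and let $\vq_0,\dots,\vq_{K+1},\ve_0,\dots,\ve_n$ be orthonormal. For $1\le i\le K$ set $w_i=(2/3)^{\max\{L-i,0\}}$, and let $W=\sum_iw_i\ge K/2$. Define
$$\vy=\rho\sum_{i=1}^K\vq_i+R\vq_{K+1},\qquad
\vf=\tfrac14\vq_0+\vy,\qquad
\vz=\vq_{K+1}-\frac{\sqrt L}{W}\sum_{i=1}^Kw_i\vq_i.$$
We have $\|\vy\|^2\le\rho/16$, $\frac14<\|\vf\|<\frac12$, $\|\vz\|\le1.1$ and $\la\vz,\vy\ra=0$. With $\tau=\eps/R$, the atoms are
\begin{gather*}
\vq_0,\qquad \vg=\frac{\frac14\vq_0-\vy}{\|\vf\|},\qquad
\vt_i=\tau\vz+\sqrt{1-\tau^2\|\vz\|^2}\,\ve_i\quad(0\le i\le n),\\
\vd_1=\vq_1,\qquad
\vd_i=\frac{w_{i-1}\vq_i-w_i\vq_{i-1}}{\sqrt{w_{i-1}^2+w_i^2}}\quad(2\le i\le K).
\end{gather*}
Since $\vf=\frac12\vq_0-\|\vf\|\vg$, we have $\|\vf\|_\D<1$. The vector $\vz$ is orthogonal to $\vq_0,\vg,\vd_2,\dots,\vd_K$, and
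\begin{equation}\label{leak}
|\la\vz,\vd_1\ra|=\frac{\sigma\sqrt L}{W}\le\frac{2\rho\sigma}{A^2R}\le\frac{48\eps}{AR}.
\end{equation}

The first selection is $\vq_0$, and it leaves the residual $\vy$. We claim that $\vd_1,\dots,\vd_K$ follow in this order. Suppose that $\vd_1,\dots,\vd_m$ have been selected and the self projection has stopped. The residual $\vr$ differs from $\vy$ only in the coordinates $r(i)=\la\vq_i,\vr\ra$ with $1\le i\le m$. As $w_i/w_{i-1}\in\{1,3/2\}$, the stopping test gives $|r(1)|<\eps$ and
$$\Big|\frac{r(i)}{w_i}-\frac{r(i-1)}{w_{i-1}}\Big|<\frac{2\eps}{w_i},\qquad2\le i\le m.$$
Adding these inequalities,
\begin{equation}\label{coord}
|r(i)|\le2\eps\sum_{l=1}^K\frac1{w_l}\le2\eps\Big(\frac3\sigma+K\Big)\le\frac\rho A,\qquad1\le i\le m.
\end{equation}
If $m<K$, the inner product of $\vr$ with $\vd_{m+1}$ therefore exceeds $\rho/2$. Its modulus is below $0.3\rho$ for the later $\vd_i$, below $\eps$ for the selected atoms, at most $4\|\vy\|^2\le\rho/4$ for $\vg$, and at most $\tau\le\sigma/(8A)<\rho/4$ for the $\vt_i$. This proves the claim.

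OMP makes the same selections and reaches the residual $R\vq_{K+1}$. It then selects $\vg$, because $R^2/\|\vf\|>\eps=\tau R$, and recovers $\vf$.

We return to SPMP and write $\zeta=\la\vz,\vr\ra$. When the self projection following $\vd_K$ stops, \eqref{coord} gives $\|\vr\|^2\le2R^2$ and $|\zeta-R|\le R/A$. We show by induction over the subsequent updates that
\begin{equation}\label{band}
0.7R<\zeta<1.3R
\end{equation}
as long as at most $n$ of the $\vt_i$ have been used. Assume \eqref{band} so far. There is an unused $\vt_i$, and its inner product with the residual is $\tau\zeta>0.7\eps$. A $\vt_i$ which has been used once has inner product $\tau(\zeta-\zeta')$, where $\zeta'$ is the value of $\zeta$ just after that use. This has modulus less than $0.6\eps$. So that atom is not used again, either in a selection or in a self projection.

It also follows that every update has size greater than $0.7\eps$. The squares of the sizes add up to at most $2R^2$, so the sizes add up to less than $3R^2/\eps$. By \eqref{leak}, the updates with atoms other than the $\vt_i$ change $\zeta$ by at most $144R/A$ in total. An update with an unused $\vt_i$ changes it by $\tau^2\|\vz\|^2\zeta<2\tau^2R$, and $n$ such updates by at most $R/10$. Hence $|\zeta-R|<0.2R$ after the next update, which completes the induction.

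While \eqref{band} holds, $\|\vr\|\ge\zeta/\|\vz\|>R/2$. The theorem follows.
\end{proof}

\begin{corollary}
For small $\eps$ and $1\le k\le1/\eps$, the supremum of $\|\vr^k\|$ over all dictionaries and all $\vf$ with $\|\vf\|_\D\le1$ equals $\min\{k,\log(1/\eps)\}^{-1/2}$, up to absolute constant factors.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{follow}, since the error decreases. Theorem~\ref{stall} gives the lower bound $c/\sqrt{\log(1/\eps)}$. The average of $2k$ orthonormal atoms gives the lower bound $1/(2\sqrt k)$.
\end{proof}

\noindent{\bf Remark 3:} By the bound $k^{-1/6}$, plain MP passes the error level of Theorem~\ref{stall} within $O(\log^3(1/\eps))$ iterations. On that example, therefore, adding self projections raises the number of atoms from a power of $\log(1/\eps)$ to a power of $1/\eps$.

\subsection{A safe stopping test}

The rate of OMP rests on the identity $\la\vf,\vr\ra=\|\vr\|^2$. When the coefficients are large, small inner products with the selected atoms do not ensure it even approximately. It can be monitored directly, without storing any matrix. Fix $\eta$ with $\eps\le\eta<1$ and replace step ii) by the following one.
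\begin{itemize}
\item[ii$'$)] Make MP updates with the selected atoms only, until all of them satisfy $|\la\vd,\vr\ra|<\eps$ and, in addition, $\la\vf,\vr\ra\ge\eta\|\vr\|^2$.
\end{itemize}
The algorithm ends as soon as an update gives $\|\vr\|\le\delta$.

\begin{theorem}\label{safe}
For every dictionary and $\|\vf\|_\D\le1$, the modified algorithm ends after at most $1+(\eta\delta)^{-2}$ selections and at most
$$1+\frac{\delta^{-2-4/(1-\eta)}}{(1-\eta)^2\eps^2}$$
updates in total.
\end{theorem}
\begin{proof}
We adapt the argument given for MP in \cite{DT96}. Consider an update of size $c$, and let $a\le1$ be the squared norm of the residual before it. At a selection \eqref{dual} gives $c\ge\la\vf,\vr\ra\ge\eta a$. The first bound follows from Lemma~\ref{rec}.

Let $b$ be $1/\eps$ plus the sum of the sizes of all previous updates. At a selection, or whenever $c\ge\eps$, we have $c\ge\eps a\ge a/b$. At any other update $\la\vf,\vr\ra<\eta a$. The approximation $\vf-\vr$ is a combination of selected atoms with coefficients of $l_1$-norm at most $b$, so in this case
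$$(1-\eta)a<-\la\vf-\vr,\vr\ra\le bc.$$
Thus always $c\ge(1-\eta)a/b$. The update multiplies $a$ by at most $1-(1-\eta)c/b$, and $b^{1-\eta}$ by at most $1+(1-\eta)c/b$. Hence $ab^{1-\eta}$ does not increase, and $b\le\delta^{-2/(1-\eta)}/\eps$ while $a>\delta^2$. Lemma~\ref{rec} gives the second bound.
\end{proof}

\noindent{\bf Remark 4:} The rate $k^{-1/2}$ is also attained by greedy algorithms which rescale the whole approximation \cite{DT96,Pet16}. The point of Theorem~\ref{safe} is that SPMP attains it with its own updates and a fixed tolerance.

\section{Conclusions}
\label{con}

The convergence of MP on a fixed number $k$ of atoms, which is the projection step of SPMP, was analyzed without reference to a condition number. The rate $j^{-1/2}$ was shown to hold with a constant depending only on $k$. Both this constant and the growth factor of the coefficients were shown to be exponential in $k$. The slow convergence known for infinite dictionaries is thereby found to need only logarithmically many atoms.

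For the complete algorithm, a fixed tolerance $\eps$ was proved to secure the rate of OMP down to an error of order $1/\sqrt{\log(1/\eps)}$, and no further. Testing one more inner product removes this limitation. These are worst-case results, and they do not conflict with the fast convergence observed on real signals in \cite{RNB13,RRS16}. The exact base of the exponential in Corollary~\ref{cor} remains open, as does the least total work with which a stopping test can secure the sparsity of OMP.

\begin{thebibliography}{99}
\bibitem{Jon87} L. K. Jones, On a conjecture of Huber concerning the convergence of projection pursuit regression, Ann. Statist. 15 (1987) 880--882.
\bibitem{MZ93} S. Mallat, Z. Zhang, Matching pursuits with time-frequency dictionaries, IEEE Trans. Signal Process. 41 (1993) 3397--3415.
\bibitem{PRK93} Y. C. Pati, R. Rezaiifar, P. S. Krishnaprasad, Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition, Proc. 27th Asilomar Conference on Signals, Systems and Computers, 1993, pp. 40--44.
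\bibitem{DT96} R. A. DeVore, V. N. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. 5 (1996) 173--187.
\bibitem{Sil04} A. V. Sil'nichenko, Rate of convergence of greedy algorithms, Math. Notes 76 (2004) 582--586.
\bibitem{LT03} E. D. Livshitz, V. N. Temlyakov, Two lower estimates in greedy approximation, Constr. Approx. 19 (2003) 509--523.
\bibitem{Liv09} E. D. Livshits, Lower bounds for the rate of convergence of greedy algorithms, Izv. Math. 73 (2009) 1197--1215.
\bibitem{KS23} J. M. Klusowski, J. W. Siegel, Sharp convergence rates for matching pursuit, arXiv:2307.07679.
\bibitem{RNB13} L. Rebollo-Neira, J. Bowley, Sparse representation of astronomical images, arXiv:1209.2657.
\bibitem{RRS16} L. Rebollo-Neira, M. Rozlo\v zn\'ik, P. Sasmal, Analysis of the Self Projected Matching Pursuit algorithm, arXiv:1609.00053.
\bibitem{NSL15} J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, H. Koepke, Coordinate descent converges faster with the Gauss--Southwell rule than random selection, arXiv:1506.00552.
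\bibitem{KKS19} S. P. Karimireddy, A. Koloskova, S. U. Stich, M. Jaggi, Efficient greedy coordinate descent for composite problems, arXiv:1810.06999.
\bibitem{Alo09} N. Alon, Perturbed identity matrices have high rank: proof and applications, Combin. Probab. Comput. 18 (2009) 3--15.
\bibitem{Wil61} J. H. Wilkinson, Error analysis of direct methods of matrix inversion, J. ACM 8 (1961) 281--330.
\bibitem{SRJ17} S. U. Stich, A. Raj, M. Jaggi, Approximate steepest coordinate descent, arXiv:1706.08427.
\bibitem{Nes12} Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, SIAM J. Optim. 22 (2012) 341--362.
\bibitem{SX22} J. W. Siegel, J. Xu, Optimal convergence rates for the orthogonal greedy algorithm, arXiv:2106.15000.
\bibitem{Pet16} G. Petrova, Rescaled pure greedy algorithm for Hilbert and Banach spaces, arXiv:1505.03604.
\end{thebibliography}
\end{document}
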